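# The diffusion bridge of diurnal fish migration as a limit of Schrödinger Bridges with a scale-free random clock

Claude

*Autonomous unpublished manuscript*

**Abstract**

The intraday count of migrating fish has been modeled by a square-root diffusion whose reversion rate and noise variance both blow up like $c/(T-t)$ at the sunset time $T$. This singularity has so far been postulated, or obtained from a postulated control cost. We derive it by conditioning a time-homogeneous model. The count runs on an independent random biological clock and is required, at minimal relative entropy, to vanish at sunset up to a resolution $\eta$. For a class of self-similar Markov clocks with light-tailed noise and a random initial rate, the minimizers converge as $\eta\to0$, and the clock explodes exactly at sunset. We determine when the limit has the form of the fish bridge; scale-free clocks lie at the threshold. For scale-free clocks in this class with noise level $1/N\to0$, the clock and count converge to a bridge with a deterministic singular coefficient if and only if $\ln(1/\eta)/N\to\infty$. The reciprocal of that coefficient is a rescaled arc of the Laplace exponent of the clock noise. Brownian noise gives exactly the functional form previously fitted to *Ayu*, and no other noise in the class does. The results also hold for an individual-based model conditioned to contain no fish at sunset.

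**Keywords**

Diurnal fish migration, Schrödinger Bridge, Biological clock, Lamperti transformation, Large deviations

## 1. Introduction

This paper asks why the drift and the noise of a fish count should become singular together at sunset. We show that both singularities can arise from one observation: the count is zero when the day ends.

### 1.1 Problem background

Juvenile *Ayu* (*Plecoglossus altivelis altivelis*) swim upstream only in daylight. Yoshioka [1] described their 10-min counts by a Cox–Ingersoll–Ross (CIR) process run on a biological clock whose rate $h_t$ diverges at sunset. The rate was chosen heuristically.

A control problem with a constant weight later produced $h_t=c/(T-t)$ for a restricted range of $c$ [2]. Yoshioka [3] covered the fitted coefficients by introducing a time-dependent weight. That weight is computed from the desired $h$, so the principle represents the coefficient but does not predict its shape. An individual-based foundation and the identifiability of the principle were left open there. Subsequent studies added mean-field effects [4], misspecification [5], seasonal timescales [6], and a random clock [7]. The singular factor remains an input in these models, and [1] and [7] explicitly contrast the model with bridges obtained by conditioning.

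There is an obstruction behind this contrast. Conditioning a diffusion changes its drift but preserves its quadratic variation. No bridge of a time-homogeneous one-dimensional diffusion can therefore have a noise coefficient that depends on the time remaining until sunset.

### 1.2 Aim and contribution

We remove the obstruction by letting the clock fluctuate. The reference model is time-homogeneous and non-explosive, and its dynamics do not involve $T$. With a fixed clock, forcing the terminal count below $\eta$ costs an entropy of order $\ln(1/\eta)$. With the random clocks considered here, it costs only order $\ln\ln(1/\eta)$, because the clock can accelerate. Our contributions are as follows.

1. **Theorem 1** identifies the limit of the conditioned model for the clocks of **Assumption A**. It gives a sharp criterion for the clock to absorb the conditioning completely, in which case the count solves the equation of [1] with a random singular rate.
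2. **Theorem 2** gives the exact regime in which a weakly fluctuating scale-free clock yields a deterministic singular rate. This rate is explicit and is the unique minimizer of an action with no time-dependent weight (**Proposition 2**).
3. **Proposition 3** solves the inverse problem. Apart from one degenerate case, the deterministic rate determines the clock noise up to its overall level. The form fitted in [1,3] characterizes Brownian noise.

Several ingredients are known. Entropic bridges are surveyed in [8], and their penalized version is studied in [9]. Square-root bridges with a fixed clock are treated by Pitman and Yor [10], and the branching approximation goes back to Kawazu and Watanabe [11]. We use Lamperti's representation [12]. Sending a self-similar process to zero by a Cramér transform is an idea found in Rivero [13] and Chaumont and Rivero [14], and our use of renewal theory follows Bertoin and Yor [15]. Long-time large deviations of Lamperti clocks are studied in [16]. In our problem the clock itself is unconstrained. The main task is to show that a singular constraint on the count is transferred to it.

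**Section 2** presents the models. **Section 3** states the limit theorems. **Section 4** applies them to the coefficients used for *Ayu*. **Section 5** concludes. The proofs are in the **Appendix**.

## 2. Diffusion bridge

### 2.1 The model

Fix $a,\sigma,T>0$, and let $B$ be a standard Brownian motion. The model of [1] for the unit-time fish count is the stochastic differential equation (SDE)

$$\mathrm dX_t=(a-h_tX_t)\,\mathrm dt+\sigma\sqrt{h_tX_t}\,\mathrm dB_t,\qquad 0<t<T,\quad X_0=0. \tag{1}$$

It is assumed in [1,3] that, for some constants $c,c'>0$,

$$\frac{c}{T-t}\le h_t\le\frac{c}{T-t}+c', \tag{2}$$

which forces $X_T=0$. The coefficients used with data are

$$h_t=\frac{c}{T-t}\qquad\text{and}\qquad h_t=c\left(\frac1{\varepsilon+t}+\frac1{T-t}\right), \tag{3}$$

the second with $c=1$ and $\varepsilon>0$.

### 2.2 Reference models

A *clock* is a càdlàg process $u$ that is positive and has positive left limits. Under the reference law $\mathbb P$, the clock is independent of $B$ and

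$$\mathrm dX_t=(a-u_tX_t)\,\mathrm dt+\sigma\sqrt{u_tX_t}\,\mathrm dB_t,\qquad X_0=0. \tag{4}$$

We also use an individual-based model in which one fish contributes $\eta\in(0,1)$ to the count. Given $u$, the number $n_t=X_t/\eta$ starts at $0$ and jumps according to

$$n\to n+1\ \text{ at rate }\ \frac a\eta+\frac{\sigma^2}{2\eta}u_tn,\qquad n\to n-1\ \text{ at rate }\ \left(\frac{\sigma^2}{2\eta}+1\right)u_tn. \tag{5}$$

Fish thus arrive at a constant rate, while they recruit followers and leave in biological time. We write $\beta=2a/\sigma^2$ and $L=\ln(1/\eta)$.

### 2.3 Self-similar clocks

Let $\xi$ be a Lévy process with $\xi_0=0$, let $I_v=\int_0^ve^{\xi_s}\mathrm ds$, and let $R_0>0$ be independent of $\xi$. Define

$$R_t=R_0e^{\xi_v}\quad\text{at time }t=R_0I_v,\qquad u_t=U(R_t). \tag{6}$$

By [12], this is the general form of a positive self-similar Markov process $R$ of index one that does not reach zero.

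***Assumption A***

(a) The Laplace exponent $\psi(\lambda)=\ln\mathbb E[e^{\lambda\xi_1}]$ is finite on $\mathbb R$, and $\psi'(0)>0$.

(b) The process $\xi$ is not confined to a lattice, and it has a Gaussian part or negative jumps.

(c) The variable $R_0$ has a continuous density $\pi$ with compact support in $(0,\infty)$.

(d) The function $U:(0,\infty)\to(0,\infty)$ is continuous and non-increasing, and $r^\gamma U(r)\to1$ as $r\to0$ for some $\gamma>0$.

By (a), the unconditioned clock never explodes. We call the clock *scale-free* if $U(r)=1/r$. Its dynamics are then invariant under a change of the unit of time, $u_t\mapsto ku_{kt}$. Equivalently, $\ln u$ is a Lévy process in the biological time $v=\int_0^tu_s\mathrm ds$. This applies the ansatz of [1], that fluctuations run in biological time, to the clock itself.

By (b), $\psi(\lambda)/|\lambda|\to\infty$ as $\lambda\to-\infty$. Hence there is a unique $\theta>0$ with $\psi(-\theta)=0$. Set

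$$\phi(\lambda)=\psi(\lambda-\theta),\qquad c=-1/\phi'(0)>0. \tag{7}$$

Let $\mathbb P^*$ be the law with density $e^{-\theta\xi_v}$ on $\mathcal F_v=\sigma(\xi_s:s\le v)$. Under $\mathbb P^*$, the process $\xi$ is a Lévy process with exponent $\phi$, and $\xi_v/v\to-1/c$ almost surely.

## 3. Entropy minimization

### 3.1 Schrödinger Bridge

We minimize over joint laws $\mathbb Q$ of the clock and the count. Relative entropy is denoted by $\mathrm{KL}$.

**Problem P.** *Minimize $\mathrm{KL}(\mathbb Q|\mathbb P)+\eta^{-1}\mathbb E_{\mathbb Q}[X_T]$ for the model (4).*

**Problem C.** *Minimize $\mathrm{KL}(\mathbb Q|\mathbb P)$ subject to $\mathbb Q(X_T\le\eta)=1$ for the model (4).*

**Problem I.** *Minimize $\mathrm{KL}(\mathbb Q|\mathbb P)$ subject to $\mathbb Q(X_T=0)=1$ for the model (5).*

The penalty in **Problem P** is the affine one of [3]. By the Gibbs variational formula, each problem has a unique minimizer $\mathbb Q_\eta$. Its density is $e^{-X_T/\eta}$, $\mathbf 1_{\{X_T\le\eta\}}$, or $\mathbf 1_{\{X_T=0\}}$, respectively, divided by a normalizing constant $Z_\eta$. The minimum value is $-\ln Z_\eta$.

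Let $H_t=\int_t^Tu_s\mathrm ds$ be the remaining biological time. For $\eta\ge0$, set

$$k_\eta(H)=\frac1{\eta e^H+\frac{\sigma^2}2(e^H-1)},\qquad W_\eta=\exp\left(-a\int_0^Tk_\eta(H_t)\,\mathrm dt\right), \tag{8}$$

with $k_\eta(\infty)=0$. With the convention $\coth\infty=1$, the count in all our limits solves

$$\mathrm dX_t=(a-b_tX_t)\,\mathrm dt+\sigma\sqrt{u_tX_t}\,\mathrm dB_t,\qquad b_t=u_t\coth(H_t/2),\quad X_0=0. \tag{9}$$

For a constant clock, (9) is the classical CIR bridge to zero, whose noise is not singular in time. The next proposition shows that random clocks behave differently. It does not require **Assumption A**.

***Proposition 1 (Conditioning accelerates the clock)***

*Let $u$ be any clock with $\mathbb P(u_{T-}>M)>0$ for every $M$. In each of the three problems, for all $M>0$ and $\Delta\in(0,T]$,*

$$\mathbb Q_\eta\Big(\sup_{T-\Delta\le t\le T}u_t\le M\Big)\to0\qquad\text{as }\eta\to0.$$

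### 3.2 Limit of exact pinning

For $0<V\le\infty$, choose the initial value in (6) so that $v=V$ is reached at sunset:

$$x_V=T/I_V,\qquad R^V_t=x_Ve^{\xi_v}\quad\text{at time }t=x_VI_v\le T. \tag{10}$$

The case $V=\infty$ is defined under $\mathbb P^*$, with $R^\infty_T=0$. We regard $W_\eta$ as a functional of the path $R$, and we put $g(x)=x^{1-\theta}\pi(x)$ and $p=(1+\theta)/\gamma$. Path spaces carry the Skorokhod topology.

***Theorem 1 (Transfer of the constraint to the clock)***

*Under **Assumption A**, the following hold in each of the three problems as $\eta\to0$.*

*(a) The normalizing constant satisfies*

$$L^pZ_\eta\to\frac{c\,\Gamma(p)}{\gamma T\beta^p}\,\mathbb E^*[g(x_\infty)W_0(R^\infty)]\in(0,\infty). \tag{11}$$

*(b) The law of $(R,X)$ under $\mathbb Q_\eta$ converges weakly on $D[0,T]^2$ to a law $\mathbb Q_0$, which is the same for the three problems. Under $\mathbb Q_0$, the law of $R$ is that of $R^\infty$ under $\mathbb P^*$ reweighted in proportion to $g(x_\infty)W_0(R^\infty)$. Given $R$, the count solves (9), is continuous on $[0,T]$, and satisfies $X_T=0$.*

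*(c) Almost surely under $\mathbb Q_0$, we have $u_t=(T-t)^{-\gamma+o(1)}$ as $t\to T$, and*

$$\lim_{t\to T}\frac{\int_0^tb_s\,\mathrm ds}{\ln\frac1{T-t}}=\begin{cases}2(1-\gamma)&(\gamma<1),\\ c&(\gamma=1),\\ \infty&(\gamma>1).\end{cases} \tag{12}$$

*If $\gamma\ge1$, then $W_0=1$ and $b=u$, so the count solves (1) with $h=u$. If $\gamma<1$, then $b_t/u_t\to\infty$, so (9) is not of the form (1).*

For $\gamma\ge1$, conditioning adds no drift to the equation for the count. Its entire effect is on the clock. The value $\gamma=1$, which includes the scale-free clocks, is the only one for which the limit has both the form (1) and the blow-up exponent in (2). No Feller condition is imposed on $a$ and $\sigma$.

***Remark 1*** Suppose that the law of $R$ has a positive, bounded, continuous density $D(R)$ with respect to a law satisfying **Assumption A**. Multiplying test functions by $D$ shows that **Theorem 1** remains true with the additional weight $D(R^\infty)$. By Girsanov's theorem, this covers the ergodic dynamics $\mathrm dR=(\delta_0-\delta_1R)\mathrm dt+s\sqrt R\,\mathrm dB'$, where $B'$ is an independent Brownian motion, $\delta_0>s^2/2>0$, $\delta_1>0$, and $R_0$ has density $\pi$.

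### 3.3 Limit to the original diffusion bridge

The rate in **Theorem 1** is random, whereas that in [1,3] is deterministic. We now take a scale-free clock and weaken its noise by replacing $\xi$ with

$$\xi^N_v=\xi_{Nv}/N,\qquad N\ge1.$$

This replaces $\psi$ by $N\psi(\cdot/N)$ and $\theta$ by $N\theta$. The constant $c$ and the density $\pi$ are unchanged.

Let $\Lambda(\lambda)=-\phi(\lambda)/\lambda$, with $\Lambda(0)=1/c$. By strict convexity of $\phi$, this is a smooth bijection from $(-\infty,\theta)$ onto $(0,\infty)$ with $\Lambda'<0$. Let $r_0=\min\operatorname{supp}\pi$, and define

$$h_t=\frac1{(T-t)\,\Lambda\big(q(1-t/T)\big)},\qquad q=\Lambda^{-1}(r_0/T). \tag{13}$$

We set $1/h_T=0$ and $\ell(y)=\sup_\lambda\{\lambda y-\phi(\lambda)\}\ge0$.

***Proposition 2 (Time-homogeneous minimization principle)***

*Under **Assumption A**, the rate (13) is the unique minimizer of*

$$\int_0^Tu_t\,\ell\!\left(\frac{\mathrm d}{\mathrm dt}\frac1{u_t}\right)\mathrm dt \tag{14}$$

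*among positive, locally absolutely continuous functions on $[0,T)$ with $u_0=1/r_0$ and $\int_0^Tu_t\,\mathrm dt=\infty$.*

The last constraint is what pins (4) to zero at sunset (see **Lemma 2**). The function $\ell(y)$ is the Cramér rate function of the clock noise plus the term $\theta y$, which contributes a total derivative to (14). Thus the cost is determined by the reference model.

***Theorem 2 (Sharp condition for the deterministic bridge)***

*Suppose that **Assumption A** holds with $U(r)=1/r$, and let the clock be driven by $\xi^N$. Let $N\to\infty$ and $\eta\to0$ simultaneously. The following hold in each of the three problems.*

*(a) If $L/N\to\infty$, then $(R,X)$ under $\mathbb Q_\eta$ converges weakly on $D[0,T]^2$ to $(1/h,X^h)$. Here $h$ is given by (13), and $X^h$ solves (1) with $X^h_T=0$.*

*(b) If $L/N$ is bounded, there is $M<\infty$ such that $\mathbb Q_\eta(\sup_{t\le T}u_t\le M)\to1$.*

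*In particular, the convergence in (a) holds if and only if $L/N\to\infty$.*

The two limits do not commute. The singular noise is lost if the fluctuations of the clock are removed before conditioning, and it survives if they are removed afterward.

## 4. Application

### 4.1 Fitted coefficients and identification

For $q\ne0$, formula (13) reads

$$\frac1{h_t}=-\frac Tq\,\phi\!\left(q\Big(1-\frac tT\Big)\right). \tag{15}$$

The graph of $1/h$ is therefore a rescaled arc of the Laplace exponent of the clock noise.

***Proposition 3 (Inverse problem)***

*Under **Assumption A**, let $h$ be given by (13).*

*(a) We have $h_t=c/(T-t)+O(1)$. Condition (2) holds if and only if $r_0\le T/c$. The first form in (3) holds if and only if $r_0=T/c$.*

*(b) The second form in (3) holds for some $\varepsilon>0$ if and only if $r_0<T/c$ and $\xi$ is a Brownian motion with drift. In that case, $\varepsilon=cr_0T/(T-cr_0)$.*

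*(c) If $r_0\ne T/c$, then $h$ on any nonempty open subinterval of $(0,T)$ determines $\psi$ up to the transformations $\psi\mapsto N\psi(\cdot/N)$, $N>0$.*

*(d) There are a sign $\epsilon=\pm1$ and a non-negative measure $\nu$ with all exponential moments finite such that*

$$\frac{\mathrm d^2}{\mathrm dt^2}\frac1{h_t}=-\epsilon\int e^{\epsilon(T-t)y}\,\nu(\mathrm dy). \tag{16}$$

*Conversely, suppose that a function $1/h$ is positive on $[0,T)$, has a simple zero at $T$, and satisfies (16) for such a measure with $\nu(\{0\})>0$. Then $h$ arises in **Theorem 2** from some scale-free clock.*

### 4.2 Result and discussion

For Brownian noise, $\psi(\lambda)=\lambda/c+s^2\lambda^2/2$, and the action (14) is

$$\frac1{2s^2}\int_0^Tu_t\left(\frac{\mathrm d}{\mathrm dt}\frac1{u_t}+\frac1c\right)^2\mathrm dt.$$

With $c=T=1$ and $r_0=\varepsilon/(1+\varepsilon)$, its minimizer is $1/(\varepsilon+t)+1/(1-t)$. This is the coefficient fitted to the Nagara River data in [1,3]. Its parameters acquire a meaning: $1/c$ is the mean decrease of $\ln u$ per unit of biological time before conditioning, and $\varepsilon$ encodes the largest possible rate at sunrise.

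The principle also restricts the shape of $h$. By (16), all even derivatives of $1/h$ of order at least two have one common sign. The mean count determines both $a$ and $h$, because $\frac{\mathrm d}{\mathrm dt}\mathbb E[X_t]=a-h_t\mathbb E[X_t]$ and $X_0=0$. Hence, by **Proposition 3(c)**, the exact mean curve identifies the clock noise up to its level whenever $r_0\neq T/c$.

## 5. Conclusion

We obtained the singular drift and noise of the fish bridge by conditioning time-homogeneous models, including an individual-based one. For scale-free clocks satisfying **Assumption A**, the weak-noise limit yields an explicit coefficient, and the Brownian case reproduces the form fitted to *Ayu*.

The results have limitations. The source and volatility are constant, and the reference clock is independent of the noise in the count. Moreover, the limits are approached on a logarithmic scale: the proof of **Theorem 1** shows that $u_T$ is only of order $L$ under $\mathbb Q_\eta$. We have not analyzed new data. Whether this mechanism operates in real rivers remains an empirical question, for which (16) provides a test.

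## Appendix

Here $C$ denotes a positive constant that may change between occurrences. We use $Z_\eta$ for the normalizing constant of **Problems P and I**, and write $\mathbb P(X_T\le\eta)$ for that of **Problem C**.

### A. Auxiliary results

***Lemma 1***

*In **Problems P and I**, $Z_\eta=\mathbb E[W_\eta]$, and the clock has density $W_\eta/Z_\eta$ under $\mathbb Q_\eta$. Given the clock, the drift and the variance rate of $X$ under $\mathbb Q_\eta$ at $t<T$ are*

$$a\rho_t-u_tX_t\,\frac{1+\frac{\sigma^2}2(1+\rho_t)k_\eta(H_t)}{\rho_t},\qquad \eta'a\rho_t+u_tX_t\left\{\frac{\sigma^2}2\Big(\rho_t+\frac1{\rho_t}\Big)+\frac{\eta'}{\rho_t}\right\}.$$

*Here $\rho_t=1-\eta'k_\eta(H_t)$, with $\eta'=0$ in **Problem P** and $\eta'=\eta$ in **Problem I**.*

*Proof.* Fix the clock. We have $k_\eta'=-k_\eta-\frac{\sigma^2}2k_\eta^2$ and $k_\eta(0)=1/\eta$. Applying the generators of (4) and (5), respectively, shows that

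$$e^{-k_\eta(H_t)X_t}\,e^{-a\int_t^Tk_\eta(H_s)\mathrm ds}\qquad\text{and}\qquad\rho_t^{\,n_t}\,e^{-a\int_t^Tk_\eta(H_s)\mathrm ds}$$

are bounded martingales. Both start at $W_\eta$, and their terminal values are $e^{-X_T/\eta}$ and $\mathbf 1_{\{X_T=0\}}$. The first change of measure adds the drift $-\sigma^2k_\eta(H_t)u_tX_t$. The second multiplies the upward rate by $\rho_t$ and divides the downward rate by $\rho_t$. □

Direct integration gives

$$a\int_0^Dk_\eta(H)\,\mathrm dH=\beta\ln\left(1+\frac{\sigma^2}{2\eta}(1-e^{-D})\right). \tag{17}$$

Let $M\ge1$ and $\Delta\le\min\{1,T\}$. If $u\le M$ on $[T-\Delta,T]$, then $H_t\le M(T-t)$ there. Since $k_\eta$ decreases, $\int_0^Tk_\eta(H_t)\mathrm dt\ge M^{-1}\int_0^\Delta k_\eta$, and so

$$W_\eta\le\left(\frac{4\eta}{\sigma^2\Delta}\right)^{\beta/M}. \tag{18}$$

For any $M>0$, if $u\ge M$ on $[t,T)$, the substitution $|\mathrm dH|=u_s\,\mathrm ds$ on that interval gives

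$$W_\eta\ge\left(1+\frac{\sigma^2}{2\eta}\right)^{-\beta/M}e^{-aTk_0(H_t)}. \tag{19}$$

For **Problem C**, we use the following inequalities, valid for $y\ge0$:

$$e^{-y/\eta^{3/2}}-e^{-1/\sqrt\eta}\le\mathbf 1_{\{y\le\eta\}}\le e^{1-y/\eta},\qquad\big|e^{-y/\eta}-\mathbf 1_{\{y\le\eta\}}\big|\le e\big(e^{-y/\eta}-e^{-2y/\eta}\big). \tag{20}$$

By the last one, *if $Z_{\eta/2}/Z_\eta\to1$, then $\mathbb P(X_T\le\eta)/Z_\eta\to1$, and the total variation distance between the minimizers of **Problems P and C** tends to zero.*

***Lemma 2***

*Let $u$ be deterministic, measurable, positive, and locally bounded on $[0,T)$. Then (9) has a unique solution, and this solution tends to $0$ at $T$ almost surely.*

*Let $\eta_j\to0$, and let the clock paths $u^j$ converge to $u$ almost everywhere, with a uniform bound on each $[0,T']$, $T'<T$. Suppose that $H^j_t\to H_t\in(0,\infty]$ for every $t<T$. Then the conditional laws of $X$ in **Lemma 1** converge weakly on $D[0,T]$ to the law of this solution.*

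*Proof.* On $[0,T']$, equation (9) is a CIR equation with bounded coefficients, so it is well posed by the Yamada–Watanabe theorem. On this interval, $k_{\eta_j}(H^j_t)\le k_0(H^j_{T'})$ is bounded and converges to $k_0(H_t)$. Also, $1+\sigma^2k_0(H)=\coth(H/2)$.

The drift and variance rate in **Lemma 1** are thus affine in $X$, with coefficients converging boundedly and almost everywhere to those of (9). The jumps have size at most $\eta_j$. Gronwall's inequality bounds the moments, and Aldous's criterion gives tightness. Every limit is continuous and solves the martingale problem of (9) [17, Chapters VI and IX]. Hence the laws and the means converge on $[0,T']$.

Every drift involved is at most $a$. Therefore $X_t+a(T-t)$ is a non-negative supermartingale, and for each of these processes

$$\Pr\Big(\sup_{t\ge T'}X_t>\delta\Big)\le\frac{\mathbb E[X_{T'}]+a(T-T')}{\delta}.$$

For (9), $\mathbb E[X_{T'}]=a\int_0^{T'}\exp(-\int_s^{T'}b)\,\mathrm ds$. This tends to $0$ as $T'\to T$, because $\int_0^Tb=\infty$. Indeed, either $H_0=\infty$ and $b=u$, or

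$$\int_0^tb_s\,\mathrm ds=2\ln\frac{\sinh(H_0/2)}{\sinh(H_t/2)}. \tag{21}$$

Both assertions follow. □

From now on, **Assumption A** is in force, except in the proof of **Proposition 1**.

***Lemma 3***

*For every non-negative measurable functional $F$,*

$$\mathbb E[F(R)]=\frac1T\,\mathbb E^*\int_0^\infty F(R^V)\,g(x_V)\,(R^V_T)^{1+\theta}\,\mathrm dV.$$

*Proof.* Under $\mathbb P$, the map $V\mapsto x_V$ is a decreasing bijection of $(0,\infty)$, with $|\mathrm dx_V|=T^{-1}x_VR^V_T\,\mathrm dV$. Fix $\xi$, and substitute $R_0=x_V$ in the integral against $\pi$. For each $V$ the integrand is $\mathcal F_V$-measurable, and on $\mathcal F_V$ we have $\mathrm d\mathbb P/\mathrm d\mathbb P^*=e^{\theta\xi_V}=(R^V_T/x_V)^\theta$. □

Let $\mathcal G_\Delta$ be the set of paths $r$ with $|r_t-r_T|\le\Delta^{1/4}$ on $[T-\Delta,T]$, and let $\mathcal G'_\Delta=\mathcal G_\Delta\cap\{r_T\le1\}$.

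***Lemma 4***

*We have $\mathbb E[\sup_{t\le T}R_t]\le C$ and $\mathbb P(R\notin\mathcal G_\Delta)\le C\sqrt\Delta$. The bounds hold uniformly over the driving processes $\xi^N$, $N\ge1$.*

*Proof.* The martingale $e^{\xi_v}-\psi(1)I_v$ has predictable bracket $(\psi(2)-2\psi(1))\int_0^ve^{2\xi_s}\mathrm ds$. After the time change (6), $R_t-\psi(1)t$ is a local martingale with bracket $(\psi(2)-2\psi(1))\int_0^tR_s\mathrm ds$. Fatou's lemma gives $\mathbb E[R_t]\le\mathbb E[R_0]+\psi(1)t$.

Doob's inequality now gives the first bound, as well as $\mathbb E[\sup_{[T-\Delta,T]}|R_t-R_T|^2]\le C\Delta$. Chebyshev's inequality gives the second bound. Uniformity follows from $0<N\psi(\lambda/N)\le\psi(\lambda)$ for $\lambda>0$. □

We next use the renewal theorem [18, Section I.4]. For a non-lattice Lévy process with mean $-1/c<0$, the potential measure $\mathcal U(\cdot)=\int_0^\infty\mathbb P^*(\xi_v\in\cdot)\,\mathrm dv$ is uniformly bounded on unit intervals. Moreover, $\mathcal U(\cdot-z)$ converges vaguely to $c$ times Lebesgue measure as $z\to\infty$.

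Put $Y_z=\int_0^\infty e^{-|\xi_v+z|}\mathrm dv$. Its mean is bounded in $z$, so repeated use of the Markov property gives

$$\mathbb E^*[Y_z^j]\le j!\,C^j,\qquad j\ge1,\ z\in\mathbb R. \tag{22}$$

This bound is uniform over $\xi^N$, whose potential measure is $N^{-1}\mathcal U(N\,\cdot)$.

***Lemma 5***

*Let $\chi(y)=\exp((1+\theta)y-\beta e^{\gamma y})$. For every bounded measurable functional $\Xi$ of $\xi$,*

$$\lim_{z\to\infty}\mathbb E^*\left[\Xi\int_0^\infty g(x_V)\,\chi(\ln R^V_T+z)\,\mathrm dV\right]=\frac{c\,\Gamma(p)}{\gamma\beta^p}\,\mathbb E^*[\Xi\,g(x_\infty)].$$

*Proof.* We have $\ln R_T^V=\xi_V+\ln x_V$, $\int\chi=\Gamma(p)/(\gamma\beta^p)$, and $|\chi|+|\chi'|\le Ce^{-|y|}$. Hence $g(x)\chi(y+\ln x)e^{|y|}$ is bounded, and it has a bounded modulus of continuity $\omega$ in $x$ that is uniform in $y$.

Fix $n$. The range $V<n$ contributes $o(1)$ as $z\to\infty$. On $V\ge n$, replace $\Xi$ by $\Xi_n=\mathbb E^*[\Xi|\mathcal F_n]$ and $x_V$ by $x_n$. By (22) and the Cauchy–Schwarz inequality, the error is at most

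$$C\big(\|\Xi-\Xi_n\|_2+\|\omega(x_n-x_\infty)\|_2\big),$$

uniformly in $z$. By the Markov property at $n$ and the renewal theorem, the modified expectation converges to $c\,\mathbb E^*[\Xi_ng(x_n)]\int\chi$. Now let $n\to\infty$. □

### B. Proofs

***Proof of Proposition 1***

We may assume that $M\ge1$ and $\Delta\le1$. By (18), $W_\eta\le C\eta^{\beta/M}$ on the event in question. For some $t<T$, the event $\{u\ge2M\text{ on }[t,T)\}$ has positive probability. Thus (19) gives $Z_\eta\ge C^{-1}\eta^{\beta/(2M)}$, which settles **Problems P and I**.

In **Problem C**, (20) bounds the numerator of the conditional probability by $C\eta^{\beta/M}$. It bounds the denominator from below by $C^{-1}\eta^{3\beta/(4M)}$ for small $\eta$. □

***Proof of Theorem 1***

We first treat **Problems P and I**. Fix a bounded continuous function $\Phi$ on $D[0,T]^2$. Let $F_\eta(r)$ be the expectation of $\Phi(r,X)$ under the conditional law in **Lemma 1**, and let $F_0(r)$ be its expectation under (9). Then

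$$Z_\eta\,\mathbb E_{\mathbb Q_\eta}[\Phi]=\mathbb E[W_\eta(R)F_\eta(R)].$$

Set $z=\gamma^{-1}\ln L$ and $\Delta=e^{-\sqrt L}$.

*Step 1: pathwise limits.* Fix a path with $\xi_v=-v/c+o(v)$. Let $\eta\to0$, and let $V$ vary so that $\ln R_T^V+z$ stays bounded and $R^V\in\mathcal G_\Delta$. Then $V\to\infty$ and $V=O(\ln L)$. We claim that

$$F_\eta(R^V)\to F_0(R^\infty),\qquad W_\eta(R^V)\,e^{\beta L(R_T^V)^\gamma}\to W_0(R^\infty). \tag{23}$$

We have $R^V_t=(x_V/x_\infty)R^\infty_{tx_\infty/x_V}$, and $R^\infty$ is continuous at $T$. Hence $R^V\to R^\infty$ in $D[0,T]$. The rates converge almost everywhere, and boundedly on each $[0,T']$.

At the time $x_VI_v$, the remaining biological time is

$$\int_v^Vx_Ve^{\xi_s}U(x_Ve^{\xi_s})\,\mathrm ds.$$

Along the fixed path, the integrand is comparable to $e^{(1-\gamma)\xi_s}$. For $\gamma<1$, the integral converges to its finite counterpart for $R^\infty$ by dominated convergence. For $\gamma\ge1$, it tends to infinity, and its counterpart is infinite. It follows that $H_t$ converges at each fixed $t<T$, and **Lemma 2** gives the first limit in (23).

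For the second limit, split $a\int_0^Tk_\eta(H_t)\mathrm dt$ at $t_1=x_VI_{V-1}$ and at $T-\Delta$. On $[t_1,T]$ we have $R^V_t=R^V_Te^{o(V)}=L^{-1/\gamma+o(1)}$. Consequently, $1/u_t=L^{-1+o(1)}$ there, and $t_1<T-\Delta$ eventually.

- On $[T-\Delta,T]$, we have $1/u_t=(1+o(1))(R_T^V)^\gamma$, because $\Delta^{1/4}=o(R_T^V)$. Also, $\ln(1/H_{T-\Delta})\sim\sqrt L$. By (17), this interval contributes $\beta L(R^V_T)^\gamma+o(1)$.
- The interval $[t_1,T-\Delta]$ contributes at most $L^{-1+o(1)}\int_{H_{T-\Delta}}^\infty k_0=L^{-1/2+o(1)}$, which tends to $0$.
- On $[0,t_1]$, use $v$ as the integration variable. Since $k_\eta(H)\le2/(\sigma^2H)$, the integrand is at most
$$Ce^{\xi_v}\Big/\int_v^{v+1}e^{(1-\gamma)\xi_s}\mathrm ds=e^{-\gamma v/c+o(v)}.$$
By dominated convergence, this contribution tends to $-\ln W_0(R^\infty)$.

This proves (23). The last bound also applies directly to $R^\infty$, and it shows that $W_0(R^\infty)>0$ almost surely.

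*Step 2: domination.* Let $r\in\mathcal G_\Delta$. If $r_T\ge2\Delta^{1/4}$, then $u\le C\min\{r_T,1\}^{-\gamma}$ on $[T-\Delta,T]$, and (18) applies. Otherwise, $Lr_T^\gamma=o(1)$. In both cases, for some $\beta'>0$ and all small $\eta$,

$$W_\eta(r)\le2\exp\big(-\beta'L\min\{r_T,1\}^\gamma\big). \tag{24}$$

By (24) and **Lemma 4**, paths outside $\mathcal G'_\Delta$ contribute $o(L^{-p})$ to $\mathbb E[W_\eta]$. Put $y_V=\ln R^V_T+z$. By **Lemma 3**,

$$L^p\,\mathbb E[W_\eta F_\eta]=\frac1T\,\mathbb E^*\int_0^\infty g(x_V)e^{(1+\theta)y_V}\big(W_\eta F_\eta\mathbf 1_{\mathcal G'_\Delta}\big)(R^V)\,\mathrm dV+o(1).$$

Compare the integrand with $g(x_V)\chi(y_V)\,\Xi\,\mathbf 1_{\mathcal G'_\Delta}(R^V)$, where $\Xi=W_0(R^\infty)F_0(R^\infty)$. By (24) and the compact support of $g$, both are bounded in absolute value by $Ce^{-|\xi_V+z|}$.

For $A>0$, the range $|\xi_V+z|>A$ therefore contributes at most $Ce^{-A}$ in expectation. On the remaining range, (23) shows that the integral of the absolute difference, divided by $Y_z$, tends to $0$ almost surely. This ratio is bounded, so the expected difference tends to $0$ by (22). Letting $A\to\infty$ shows that we may use the second integrand.

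By **Lemmas 3 and 4**, removing its indicator costs at most

$$CL^p\,\mathbb E\big[e^{-\beta LR_T^\gamma};\,R\notin\mathcal G'_\Delta\big]=o(1).$$

**Lemma 5** now yields

$$L^pZ_\eta\,\mathbb E_{\mathbb Q_\eta}[\Phi]\to\frac{c\,\Gamma(p)}{\gamma T\beta^p}\,\mathbb E^*[g(x_\infty)W_0(R^\infty)F_0(R^\infty)]. \tag{25}$$

*Step 3: positivity.* We show that $I_\infty$ has full support in $(0,\infty)$ under $\mathbb P^*$. By **Assumption A(b)**, $\xi$ has an independent summand that is a Brownian motion or a decreasing compound Poisson process. Hence there is $K$ such that the event $\{\sup_{v\le\delta}\xi_v\le K,\ \xi_\delta<-M\}$ has positive probability for all $\delta\in(0,1]$ and $M>0$. We have $I_\infty=I_\delta+e^{\xi_\delta}I'$, where $I'$ is an independent copy of $I_\infty$. Therefore $0$ belongs to the support.

For $i>0$, the stopping time $\tau=\inf\{v:I_v=i\}$ is finite under $\mathbb P$. By equivalence of the two laws on each $\mathcal F_v$, it is finite with positive probability under $\mathbb P^*$. The identity $I_\infty=i+e^{\xi_\tau}I'$ then puts $i$ in the support.

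Thus the limit in (25) is positive for $\Phi=1$. This proves (a) and (b) for **Problems P and I**. By (a), $Z_{\eta/2}/Z_\eta\to1$, so (20) extends both statements to **Problem C**.

*Step 4: behavior at sunset.* The law of $R$ under $\mathbb Q_0$ is absolutely continuous with respect to that of $R^\infty$ under $\mathbb P^*$. Along $R^\infty$, both $R_t$ and $T-t$ are of the form $e^{-v/c+o(v)}$. Hence $u_t=(T-t)^{-\gamma+o(1)}$.

If $\gamma\ge1$, Step 1 gives $H_t=\infty$ for $t<T$, so $W_0=1$ and $b=u$. For $\gamma=1$, we have $\int_0^tu\sim v\sim c\ln\frac1{T-t}$. For $\gamma>1$, this integral grows as a power of $1/(T-t)$. If $\gamma<1$, then $H_t=(T-t)^{1-\gamma+o(1)}$, and (9) and (21) give the remaining claims. □

***Proof of Proposition 2***

We treat an arbitrary initial value $u_0=1/x$. Put $v=\int_0^tu$ and $xe^{f(v)}=1/u_t$. Admissible rates correspond bijectively to locally absolutely continuous functions $f$ on $[0,\infty)$ with $f(0)=0$ and $\int_0^\infty e^f=T/x$. The action becomes

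$$J(f)=\int_0^\infty\ell(\dot f)\,\mathrm dv.$$

Suppose that $J(f)<\infty$. Put $y_v=e^{f(v)}/\int_v^\infty e^f$ and $J_n=\int_n^\infty\ell(\dot f)$. By the definition of $\ell$,

$$\lambda\big(f(n+v)-f(n)\big)\le v\phi(\lambda)+J_n.$$

Thus $1/y_n\le e^{J_n/\lambda}/\Lambda(\lambda)$ for $0<\lambda<\theta$, and the reverse inequality holds for $\lambda<0$. Letting $n\to\infty$ and then $\lambda\to0$ gives $y_n\to1/c$.

Define

$$\lambda_v=\Lambda^{-1}(y_v),\qquad\Sigma(y)=-\int_{1/c}^y\Lambda^{-1}(s)\,\frac{\mathrm ds}s.$$

Since $\dot y/y=\dot f+y$ and $\lambda_vy_v=-\phi(\lambda_v)$,

$$-\frac{\mathrm d}{\mathrm dv}\Sigma(y_v)=\lambda_v\dot f-\phi(\lambda_v)\le\ell(\dot f).$$

Integration gives

$$J(f)\ge\Sigma(x/T), \tag{26}$$

with equality if and only if $\dot f=\phi'(\lambda_v)$ almost everywhere.

Now $\dot f=\Lambda'(\lambda)\dot\lambda/\Lambda(\lambda)-\Lambda(\lambda)$ and $\phi'=-\Lambda-\lambda\Lambda'$. The equality condition is therefore $\dot\lambda=-\lambda y$. Because $y\,\mathrm dv=\mathrm dt/(T-t)$, this means that $\lambda=\Lambda^{-1}(x/T)(1-t/T)$. Finally, $1/u_t=(T-t)y=(T-t)\Lambda(\lambda)$, which is (13) with $r_0$ replaced by $x$.

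Conversely, this rate is admissible, satisfies the equality condition, and has $y_v\to1/c$. It therefore attains (26). We denote the corresponding function $f$ by $f_x$. □

***Proof of Theorem 2***

We use the following sample-path large deviation principle [19,20], extended from bounded intervals by a projective limit. Since $\phi$ is finite on $\mathbb R$, the processes $\xi^N$ under $\mathbb P^*$ satisfy the principle in $D[0,\infty)$ with speed $N$ and rate function $J$. Here $J(f)=\infty$ unless $f$ is locally absolutely continuous with $f(0)=0$, and $J$ has compact level sets.

Below, $x_V$, $R^V$, and $Y_z$ are built from $\xi^N$, while $\theta$ and $\phi$ refer to $\xi$. **Lemma 3** applies with $N\theta$ in place of $\theta$. For $\alpha>0$, let

$$\Omega_\alpha=\Big\{f:\ \tfrac\theta2f(v)\le\alpha+v\,\phi(\theta/2)\ \text{ for all }v\Big\}.$$

The maximal inequality for exponential martingales gives $\mathbb P^*(\xi^N\notin\Omega_\alpha)\le e^{-N\alpha}$. The set $\Omega_\alpha$ is closed. Since $\phi(\theta/2)<0$, the functions $e^f$ with $f\in\Omega_\alpha$ have a common exponentially decaying bound. In particular, $x_V(f)$ is continuous on $\Omega_\alpha$ for every $V\le\infty$.

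*Part (a).* We first consider **Problems P and I**. Put

$$\kappa=L/N,\quad z=\ln\kappa,\quad y_*=\theta/\beta,\quad E_N=\kappa^{-1-N\theta}e^{N(\theta\ln y_*-\beta y_*)},\quad S(x)=\Sigma(x/T)+\theta\ln x.$$

The point $y_*$ maximizes $\theta\ln y-\beta y$. The function $S$ is strictly increasing, because $xS'(x)=\theta-\Lambda^{-1}(x/T)>0$. A quantity is called *negligible* if it is $O(e^{-KN})$ for every $K$.

*Step 1: lower bound.* We prove that

$$\liminf N^{-1}\ln(Z_\eta/E_N)\ge-S(r_0). \tag{27}$$

Fix $x$ and $\delta\in(0,1)$ such that $\pi>0$ on $[xe^{-\delta},xe^\delta]$. Let $\tau$ be the first passage time of $\xi^N$ below the level $\zeta=\ln(y_*/x)-z$. Consider three events:

1. $\sup_{v\le n}|\xi^N_v-f_x(v)|<\delta'$.
2. $\xi^N_{n+\cdot}-\xi^N_n\in\Omega_1$.
3. $|\xi_v^N-\zeta|\le\delta$ for $\tau\le v\le\tau+c\delta/2$.

Choose $n$ large and $\delta'$ small so that the first two events imply $|\ln(x_V/x)|\le\delta$ for all $V\ge n$. By the large deviation lower bound, the first event has probability at least $e^{-N\Sigma(x/T)-o(N)}$. On it, $\tau>n$ for large $N$, since $z\to\infty$.

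Given the first event, the other two have conditional probability tending to one. For the second, this follows from independence of increments. For the third, let $\Pi^*$ be the Lévy measure of $\xi$ under $\mathbb P^*$. By the compensation formula and the bound on $\mathcal U$, the probability that $\xi$ passes a given negative level with an overshoot larger than $w$ is at most

$$C\sum_{j\ge0}\Pi^*((-\infty,-w-j]).$$

This tends to $0$ as $w\to\infty$, uniformly in the level. The overshoot of $\xi^N$ therefore tends to $0$ in probability. The strong Markov property and the law of large numbers after $\tau$ give the claim.

Suppose that all three events occur, and let $\tau+c\delta/4\le V\le\tau+c\delta/2$. From time $x_VI_\tau$ onward, $R^V$ lies within a factor $e^{2\delta}$ of $y_*/\kappa$. The biological time remaining at that moment is $V-\tau\ge c\delta/4$. By (19),

$$W_\eta(R^V)\ge C_\delta^{-1}\exp(-N\beta y_*e^{2\delta}).$$

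**Lemma 3** now bounds the left side of (27) from below by $-S(x)-C\delta$. Let $\delta\to0$, and then let $x\to r_0$ within $\{\pi>0\}$.

*Step 2: upper bound.* Let $O$ be an open neighborhood of $1/h$. We prove that

$$\limsup N^{-1}\ln\big(\mathbb E[W_\eta;R\notin O]/E_N\big)<-S(r_0). \tag{28}$$

Fix $\alpha>\Sigma(r_0/T)$. If $f_j\in\Omega_\alpha$, $f_j\to f_{r_0}$, and $V_j\to\infty$, then $R^{V_j}(f_j)\to1/h$ uniformly. This follows from locally uniform convergence of $f_j$ and the common exponential bound. Hence there is an open neighborhood $O'$ of $f_{r_0}$ such that, for all large $n$,

$$R^V(f)\in O\qquad\text{whenever }f\in\Omega_\alpha\cap O'\text{ and }V\ge n.$$

Take $\Delta=e^{-N\sqrt\kappa}$. Then $\ln(1/\Delta)=o(L)$ and $L\Delta^{1/4}\to0$. By (18), there are constants $\beta_N\to\beta$ such that

$$W_\eta(r)\le2e^{-\beta_NLr_T}\ \text{ on }\mathcal G'_\Delta,\qquad W_\eta(r)\le e^{-\beta_NL/2}\ \text{ on }\mathcal G_\Delta\setminus\mathcal G'_\Delta.$$

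Since $\ln\kappa=o(\sqrt\kappa)$, these bounds and **Lemma 4** show that $\mathbb E[W_\eta;R\notin\mathcal G'_\Delta]/E_N$ is negligible. On $\mathcal G'_\Delta$, put $y=\kappa r_T$. For a sufficiently large $M=M(\alpha)$, maximization over $y$ gives the uniform bound

$$r_T^{1+N\theta}W_\eta(r)\le E_N\,e^{o(N)}\,e^{-|\ln y|}\big(\mathbf 1_{\{y\le M\}}+e^{-N\alpha}\big).$$

Insert this into **Lemma 3**, and note the following three facts.

- When $\pi(x_V)>0$, we have $x_V\ge\max\{x_\infty,r_0\}$ and $e^{-|\ln y|}\le Ce^{-|\xi^N_V+z|}$.
- By (22), $Y_z$ has a uniformly bounded exponential moment. Thus $\mathbb E^*[Y_z;Y_z>N^2]$ is negligible.
- The conditions $V\le n$, $y\le M$, and $x_V\ge r_0$ require $\inf_{v\le n}\xi^N_v\le\ln(M/r_0)-z$. This has negligible probability by the exponential maximal inequality, because $z\to\infty$.

Define the closed set $A_n=\{f\in\Omega_\alpha\setminus O':x_n(f)\ge r_0\}$. We obtain

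$$\frac{\mathbb E[W_\eta;R\notin O]}{E_N}\le e^{o(N)}\Big(\mathbb E^*\big[\max\{x_\infty,r_0\}^{-N\theta};\,\xi^N\in A_n\big]+r_0^{-N\theta}e^{-N\alpha}\Big).$$

By the choice of $\alpha$, the last term has exponential rate strictly below $-S(r_0)$. The logarithm of the first integrand is $N$ times an upper semicontinuous function that is bounded above. By Varadhan's upper bound [21, Lemma 4.3.6], the first term has rate at most

$$-\inf_{f\in A_n}\big\{J(f)+\theta\ln\max\{x_\infty(f),r_0\}\big\}.$$

The level sets of $J$ are compact. As $n\to\infty$, the infimum therefore increases to the infimum over

$$\bigcap_nA_n=\{f\in\Omega_\alpha\setminus O':x_\infty(f)\ge r_0\},$$

which is attained if it is finite. On this set, (26) gives $J(f)+\theta\ln x_\infty(f)\ge S(x_\infty(f))\ge S(r_0)$. Equality throughout would force $f=f_{r_0}$, which is excluded. A sufficiently large $n$ now gives (28).

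*Step 3: conclusion.* By (27) and (28), $R\to1/h$ in $\mathbb Q_\eta$-probability. Along any sequence of paths converging to $1/h$, Fatou's lemma gives $H_t\to\infty$ for every $t<T$. **Lemma 2** then gives the joint convergence in (a).

For each $t<T$, (17) implies that

$$0\le\ln(W_\eta/W_{\eta/2})\le\beta\ln2\,\sup_{s\ge t}R_s+aTk_0(H_t).$$

Taking $t$ close to $T$ shows that $W_{\eta/2}/W_\eta\to1$ in $\mathbb Q_\eta$-probability. Hence $Z_{\eta/2}/Z_\eta=\mathbb E_{\mathbb Q_\eta}[W_{\eta/2}/W_\eta]\to1$, and (20) gives (a) for **Problem C**.

*Part (b).* By **Lemma 4**, we have $\sup_{t\le T}R_t\le C$ with probability at least $1/2$, uniformly in $N$. By (19) and (20), the normalizing constant of each problem is at least $e^{-CL}$, and hence at least $e^{-C'N}$.

Under $\mathbb P$, the process $e^{-N\theta\xi_v^N}$ is a martingale. Since $R_0\ge r_0$, the maximal inequality gives $\mathbb P(\sup_tu_t>M)\le(Mr_0)^{-N\theta}$. All three unnormalized densities are at most one, so

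$$\mathbb Q_\eta\Big(\sup_{t\le T}u_t>M\Big)\le e^{C'N}(Mr_0)^{-N\theta}.$$

This tends to $0$ for large $M$. Finally, if $L/N$ does not tend to infinity, then (b) applies along a subsequence and excludes $R_T\to0$. □

***Proof of Proposition 3***

(a) The function $(T-t)h_t=1/\Lambda(q(1-t/T))$ is smooth on $[0,T]$ and equals $c$ at $T$. For $t<T$, its difference from $c$ has the sign of $q$, which is the sign of $T/c-r_0$.

(b) The second form in (3) makes $1/h$ a strictly concave quadratic. By (13) and (15), $q>0$ and $\phi$ is quadratic on an interval. By analyticity, $\phi$ is quadratic everywhere, so $\xi$ is a Brownian motion with drift. Conversely, in that case $\Lambda(\lambda)=(1-\lambda/\theta)/c$. Writing $q/\theta=T/(T+\varepsilon)$ in (13) gives the second form in (3). The identity $h_0=1/r_0$ determines $\varepsilon$.

(c) Suppose that two clocks give the same $h$ on an interval, and that $q_1\ne0$. Then $1/h$ is not affine, so $q_2\ne0$. By (15) and analyticity, $\phi_1(q_1s)/q_1=\phi_2(q_2s)/q_2$ for all real $s$. Comparing second derivatives shows that $N=q_2/q_1>0$. Thus $\phi_2=N\phi_1(\cdot/N)$, $\theta_2=N\theta_1$, and $\psi_2=N\psi_1(\cdot/N)$.

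(d) By the Lévy–Khintchine formula, $\phi''$ is the two-sided Laplace transform of a non-negative measure. Differentiating (15) twice and rescaling that measure gives (16) with $\epsilon=\operatorname{sgn}q$. If $q=0$, take $\nu=0$.

For the converse, write $r=1/h$, so that $r'(T)<0$. Define

$$\phi(\lambda)=r'(T)\lambda+\int\frac{e^{\lambda y}-1-\lambda y}{y^2}\,\nu(\mathrm dy),$$

where the integrand equals $\lambda^2/2$ at $y=0$. This is an everywhere finite Lévy exponent with a Gaussian part and $\phi'(0)<0$. It therefore has a positive root $\theta$, and $\psi=\phi(\cdot+\theta)$ satisfies **Assumption A(a),(b)**.

The functions $r(t)$ and $-\epsilon\phi(\epsilon(T-t))$ have the same second derivative, and the same value and slope at $T$. They coincide, which is (15) with $q=\epsilon T$. Since $r(0)>0$, we have $q<\theta$. Any density $\pi$ as in **Assumption A(c)** with $\min\operatorname{supp}\pi=r(0)$ completes the construction. □
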